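\documentclass[10pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\title[On the transient peak of Komornik's feedback]{On the transient peak of Komornik's feedback\\ for the wave equation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{Primary 93D15; Secondary 35L05, 47D06, 93C20}
\keywords{rapid stabilization, weighted Gramian, peaking, boundary control, wave equation}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Om}{\Omega}
\newcommand{\om}{\omega}
\newcommand{\La}{\Lambda}
\newcommand{\eps}{\varepsilon}
\newcommand{\wA}{\widetilde{A}}
\newcommand{\Do}{\mathcal{D}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\ud}{\,\mathrm{d}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\diam}{diam}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
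\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem*{rk}{Remark}
\newtheorem*{rks}{Remarks}
\newtheorem*{ex}{Example}

\begin{document}

\begin{abstract}
We study Komornik's feedback for the wave equation in a smooth bounded domain, with a Dirichlet control on the whole boundary. The horizon is fixed and larger than the minimal control time, and the prescribed decay rate $\om$ tends to infinity. In dimension at least two, some solutions are amplified exponentially in $\om$ before they decay. For a strictly convex domain $\Om$ the largest amplification is $\exp(\om\diam\Om+o(\om))$, whereas for a string it is $O(\sqrt\om)$. In the unit ball of dimension at least two, the norm of the closed-loop group at each fixed time $t>0$ is $\exp(\om\min\{2-t,4-2t\}+o(\om))$. Thus the two decay estimates of Vest, constants included, are both attained on the exponential scale. In the same ball, an exponentially large peak occurs for every linear stationary feedback that is invariant under the orthogonal group and achieves a large rate $\om$.
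\end{abstract}
\maketitle

\section{Introduction}
Let $A$ generate a group on a Hilbert space, and suppose that the system
\begin{equation}\label{open}
x'(t)=Ax(t)+Bu(t),\qquad x(0)=x_0,
\end{equation}
is exactly controllable. A classical way to find a stabilizing feedback $u=Fx$ is to invert a Gramian \cite{Lukes,Kleinman,Slemrod}. V.~Komornik \cite{K97} adapted this idea to boundary control. Given a horizon $T$ and a number $\om>0$, his feedback makes the solutions decay at least like $e^{-\om t}$. The infinite horizon was treated by J.~M.~Urquiza \cite{Urquiza}.

In \cite{Vest}, A.~Vest gave a short construction of the closed-loop group $U_T(t)$ and proved two estimates for it. The first has the rate $\om$. The second has, for conservative systems, a rate close to $2\om$. Let $T_*$ be the minimal control time and fix $T>T_*$. If one follows the constants, these estimates give, for a conservative system,
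\begin{equation}\label{upper}
\limsup_{\om\to\infty}\frac1\om\log\|U_T(t)\|\le\min\{T_*-t,\;2(T_*-t)\}.
\end{equation}
For $t<T_*$ this leaves room for an enormous growth of the solutions. The bound comes from a change of norm, so one may hope that the growth does not take place.

In finite dimension, fast stabilization is known to produce peaks \cite{Izmailov,SK}, and Quan and Wang \cite{QW} found the order of the best constant $C$ in a closed-loop estimate of the form $Ce^{-\om t}$. Huang, Quan and Wang \cite{HQW} showed that $\log C$ is of order $\sqrt\om$ for a class of internally controlled Schr\"odinger equations. Quantitative estimates for Fredholm backstepping, with finitely many inputs and operators of order greater than one, are given in \cite{GHMXZ}. For waves, $C$ is exponentially large for a simple reason: a wave cannot be damped before it meets the boundary. This says nothing about the \emph{peak}
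\begin{equation*}
M_\om:=\sup_{t\ge0}\|U_T(t)\|,
\end{equation*}
which we will see is $O(\sqrt\om)$ for a string. We know of no earlier result showing that $M_\om$ grows exponentially for the wave equation.

We examine \eqref{upper} on the example used in \cite{Vest}: the wave equation in a smooth bounded domain $\Om\subset\R^d$, with a Dirichlet control on the whole boundary. Let $d\ge2$. In section \ref{Peak} we prove that the peak is always exponentially large, and that for a strictly convex domain it is the worst that the first estimate permits:
\begin{equation*}
\lim_{\om\to\infty}\frac1\om\log M_\om=T_*=\diam\Om .
\end{equation*}
In section \ref{Ball} we prove that for a ball, \eqref{upper} is an equality, with a true limit, at every time $t>0$. On the exponential scale, the first estimate of \cite{Vest} is therefore exact until the time $T_*$, and the second one from then on.

It is then natural to ask whether another feedback would behave better. In section \ref{Other} we show that in the unit ball, any linear stationary feedback that respects the symmetry of the ball and has a sufficiently large decay rate $\om$ produces a peak of at least $e^{\om/300}$.

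\begin{rks}${}$
\begin{itemize}
\item The results on $U_T$ hold for every fixed $T\in(T_*,\infty]$. In particular, lengthening the horizon does not change the exponents.
\item We do not determine the exponent at each time for domains other than balls, and we do not know whether the symmetry assumption of section \ref{Other} can be removed.
\end{itemize}
\end{rks}

\section{Framework and notations}\label{Hyp}
Let $\Om\subset\R^d$ be a bounded domain whose boundary $\Gamma$ is of class $C^\infty$. We consider
\begin{equation*}
y''-\Delta y=0\quad\text{in }(0,\infty)\times\Om,\qquad y=u\quad\text{on }(0,\infty)\times\Gamma .
\end{equation*}
The state $(y,y')$ lies in $H:=L^2(\Om)\times H^{-1}(\Om)$, with the norm
\begin{equation*}
\|(y_0,y_1)\|^2:=\|y_0\|_{L^2}^2+\|(-\Delta)^{-1/2}y_1\|_{L^2}^2,
\end{equation*}
where $-\Delta$ is the Dirichlet Laplacian. The norm of $L^2(\Gamma)$ is denoted by $|\cdot|$. Both spaces are complex and are identified with their duals. Scalar products are linear in the first variable. The system has the form \eqref{open} with
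\begin{gather*}
A(y_0,y_1)=(y_1,\Delta y_0),\qquad \Do(A)=H^1_0(\Om)\times L^2(\Om),\\
B^*(\xi_0,\xi_1)=-\partial_n(-\Delta)^{-1}\xi_1 .
\end{gather*}
The operator $A$ is skew-adjoint and invertible. Its extension $\wA:H\to\Do(A)'$ is given by $(\wA x,\xi)=-(x,A\xi)$. We call
\begin{equation*}
f_\xi(s):=B^*e^{sA}\xi
\end{equation*}
the \emph{output} of $\xi$. We use three standard facts. The first follows from elliptic regularity and the trace theorem; for the other two see \cite{LT,Lions}.
\begin{itemize}
\item[\bf(W1)] $B^*$ maps $\Do(A)$ continuously onto $H^{1/2}(\Gamma)$, and $\Do(A^{m+1})$ continuously into $H^m(\Gamma)$ for every integer $m\ge0$.
\item[\bf(W2)] $\int_a^{a+1}|f_\xi(s)|^2\ud s\le C\|\xi\|^2$ for all $a\in\R$ and $\xi\in H$.
\item[\bf(W3)] For some $T_1>0$ and $c>0$, $\int_0^{T_1}|f_\xi(s)|^2\ud s\ge c\|\xi\|^2$ for all $\xi\in H$.
\end{itemize}
We denote by $T_*$ the infimum of the times $T_1$ for which (W3) holds.

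\begin{rks}${}$
\begin{itemize}
\item We say that $\Om$ is \emph{strictly convex} if it is convex and the principal curvatures of $\Gamma$ are positive. By \cite{BLR}, when $\Gamma$ has no contact of infinite order with its tangents, (W3) holds provided that every generalized ray meets $\Gamma$ at a nondiffractive point during $(0,T_1)$. A strictly convex domain has no diffractive points, so that $T_*\le\diam\Om$.
\item Throughout, $\om\ge1$ is assumed large enough. The positive constants $c$, $C$, $C_m$ may change from line to line. They may depend on $\Om$ and on parameters that have been fixed, but not on $\om$, nor on the parameters $h$ and $N$ of section \ref{Peak}.
\end{itemize}
\end{rks}

Fix $T\in(T_*,\infty]$. Komornik's weight $e_{\om,T}(s)$ equals $e^{-2\om s}$ for $0\le s\le T$, decreases linearly to zero on $[T,T+1/(2\om)]$, and vanishes afterwards. For $T=\infty$ it is $e^{-2\om s}$. In all cases $e_{\om,T}(s)\le e^{-2\om s}$. We define two nonnegative operators by
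\begin{align*}
(\La_T\xi,\eta)&:=\int_0^\infty e_{\om,T}\,(f_\xi,f_\eta)\ud s,\\
(R_T\xi,\eta)&:=\int_0^\infty(-e_{\om,T}'-2\om e_{\om,T})\,(f_\xi,f_\eta)\ud s,
\end{align*}
and we set $P_T:=\La_T^{-1}$. The feedback is $F=-B^*P_T$. By (W2) and (W3), for each fixed $T_1>T_*$,
\begin{equation}\label{norms}
\|\La_T\|\le C,\qquad\|P_T\|\le Ce^{2\om T_1}.
\end{equation}
We have $R_\infty=0$. For finite $T$, the weight of $R_T$ is supported in $[T,T+1/(2\om)]$ and bounded by $2\om e^{-2\om T}$. Taking $T_1=(T+T_*)/2$, we get
\begin{equation}\label{rho}
\varrho_\om:=\|P_T\|\big(\|R_T\|+\|\La_\infty-\La_T\|\big)\le C\om e^{-\om(T-T_*)} .
\end{equation}

We recall from \cite[Theorem 3.1 and the proof of Proposition 4.1]{Vest} the structure of the closed loop. Let $V_T(t)$ be the group generated by $A_V:=A-2\om-P_TR_T$. The closed-loop operator satisfies
\begin{equation}\label{conj}
A_U:=\wA-BB^*P_T=\La_TA_VP_T\qquad\text{on }\Do(A_U)=\La_T\Do(A),
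\end{equation}
it generates the group $U_T(t)=\La_TV_T(t)P_T$, and
\begin{equation}\label{lyap}
\|\La_T^{1/2}V_T(t)\xi\|\le e^{-\om t}\|\La_T^{1/2}\xi\|,\qquad t\ge0 .
\end{equation}
Both relations are obtained by integrating the derivative of $e_{\om,T}\,(f_\xi,f_\eta)$ over $(0,\infty)$, and they hold for $T=\infty$ as well. In that case
\begin{equation}\label{Uinf}
U_\infty(t)=e^{-2\om t}\La_\infty e^{tA}P_\infty .
\end{equation}

The first inequality below restates the two estimates of \cite{Vest}. The second one compares the horizons.

\begin{prop}\label{compare}
Fix $T_1>T_*$ and set $\Phi(t):=\min\{e^{\om(T_1-t)},e^{2\om(T_1-t)+t}\}$. For all $t\ge0$,
\begin{equation*}
\|U_T(t)\|\le C\Phi(t),\qquad\|U_T(t)-U_\infty(t)\|\le C(1+t)\varrho_\om\Phi(t).
\end{equation*}
\end{prop}
\begin{proof}
We may assume that $\varrho_\om\le1/2$. Then $\|V_T(t)\|\le e^{(1-2\om)t}$. Together with \eqref{norms} and \eqref{lyap}, this gives the first inequality. Next,
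\begin{equation*}
U_T-U_\infty=(\La_T-\La_\infty)P_TU_T+\La_\infty(V_T-V_\infty)P_T+U_\infty(\La_\infty-\La_T)P_T .
\end{equation*}
The first and third terms are bounded by $C\varrho_\om\Phi(t)$. For the second one we use
\begin{equation}\label{duhamel}
V_T(t)-V_\infty(t)=-\int_0^tV_\infty(t-s)P_TR_TV_T(s)\ud s .
\end{equation}
A direct estimate gives the bound $Ct\varrho_\om e^{2\om(T_1-t)+t}$. Using instead \eqref{lyap} for both groups, with $\La_\infty\le2\La_T$ and $\|P_T^{1/2}R_TP_T^{1/2}\|\le\varrho_\om$, we obtain the bound $Ct\varrho_\om e^{\om(T_1-t)}$.
\end{proof}

\section{On the height of the peak}\label{Peak}
Let $\ell(\Om)$ be the supremum of the lengths of the segments contained in $\Om$.

\begin{thm}\label{thmpeak}
Let $d\ge2$ and fix $T\in(T_*,\infty]$. Then
\begin{equation*}
\ell(\Om)\le\liminf_{\om\to\infty}\frac{\log M_\om}{\om}\le\limsup_{\om\to\infty}\frac{\log M_\om}{\om}\le T_* .
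\end{equation*}
If $\Om$ is strictly convex, these four numbers are equal to $\diam\Om$.
\end{thm}

Until the end of the proof we omit the index $T$. For $\re z=1$ we set
\begin{equation*}
E_z:=(z-\wA)^{-1}B,\qquad\text{so that}\qquad E_z^*\xi=B^*(\bar z+A)^{-1}\xi=\int_{-\infty}^0e^{\bar zs}f_\xi(s)\ud s .
\end{equation*}
By (W2), $\|E_z\|\le C$. We think of $(Px,x)$ as the cost of the state $x$.

The proof has three ingredients. There are many expensive states of the form $E_zv$. The closed-loop resolvent transforms $E_zv$ into a state $E_1v'$, and it preserves a quantity which combines the cost with the norm of the boundary value. Finally, $E_1v'$ is cheap when $v'$ oscillates quickly along $\Gamma$. For a suitable $v$, this forces $v'$ to be very large.

\subsection{Expensive states}
The next lemma is the usual wave packet construction (compare \cite{Ralston}), with a count of the dimension.

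\begin{lem}\label{packets}
Fix $0<\ell<\ell(\Om)$. For every small $h>0$ there is a subspace $X_h\subset\Do(A)$, of finite dimension at least $ch^{-d}$, such that for all $\xi\in X_h$ and $m\ge1$,
\begin{equation*}
\|A\xi\|\le Ch^{-1}\|\xi\|,\qquad\int_0^\ell|f_\xi(s)|^2\ud s\le C_mh^m\|\xi\|^2 .
\end{equation*}
\end{lem}
\begin{proof}
Choose a segment $\Sigma=\{a+s\theta_0:0\le s\le\ell\}$, with $|\theta_0|=1$, and $r>0$ such that the $4r$-neighborhood of $\Sigma$ lies in $\Om$. Set $\delta:=\min\{1/4,r/(4\ell)\}$. We take three smooth cut-off functions:
\begin{itemize}
\item $\chi$, supported in $|x-a|<r$ and equal to $1$ on a cube $K$ of side $b$;
\item $\beta\in C_c^\infty(\Om)$, equal to $1$ on the $3r$-neighborhood of $\Sigma$;
\item $\sigma$, supported in $|\theta-\theta_0|<2\delta$ and equal to $1$ for $|\theta-\theta_0|\le3\delta/2$.
\end{itemize}
Consider the trigonometric polynomials $p$ with frequencies $k\in(2\pi/b)\mathbb Z^d$ such that $|hk-\theta_0|\le\delta$. They form a space of dimension at least $ch^{-d}$. The estimates below are uniform for $\|p\|_{L^2(K)}=1$.

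With $D=-i\nabla$, the function $\phi^0(s):=e^{-is|D|}\sigma(hD)(\chi p)$ solves the wave equation in $\R^d$. Since $\widehat\chi$ decreases rapidly, $\phi^0(0)=\chi p+O(h^\infty)$ in $H^1$. The kernel of $e^{-is|D|}\sigma(hD)$ is
\begin{equation*}
(2\pi h)^{-d}\int e^{i((x-x')\cdot\theta-s|\theta|)/h}\sigma(\theta)\ud\theta .
\end{equation*}
If $0\le s\le\ell$, $|x'-a|\le r$ and $\operatorname{dist}(x,\Sigma)\ge3r$, the gradient $x-x'-s\theta/|\theta|$ of the phase has norm at least $2r-4\delta\ell\ge r$. Integrating by parts, we see that $\phi^0$ and $\nabla\phi^0$ are $O(h^\infty)$ on $[0,\ell]\times\operatorname{supp}\nabla\beta$.

Let $\phi$ solve the wave equation in $\Om$ with zero boundary values and the same initial data as $\beta\phi^0$. The difference $\phi-\beta\phi^0$ has zero initial and boundary data, and a source that is $O(h^\infty)$ in $L^1(0,\ell;L^2(\Om))$. By Duhamel's formula and (W2), $\partial_n\phi=O(h^\infty)$ in $L^2((0,\ell)\times\Gamma)$.

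The state $\xi:=(-\phi'(0),-\Delta\phi(0))$ depends linearly on $p$, and $f_\xi=-\partial_n\phi$. Moreover $\|A\xi\|\le Ch^{-2}$ and $\|\xi\|\ge\|\nabla\phi(0)\|_{L^2(K)}\ge ch^{-1}$. We take for $X_h$ the set of these states.
\end{proof}

\begin{lem}\label{many}
For every small $h$ there are a number $z$ with $\re z=1$ and $|z|\le Ch^{-1}$, and a subspace $\cV\subset L^2(\Gamma)$ of dimension at least $ch^{1-d}$, with the following property. For each unit vector $v\in\cV$ there is a unit vector $\xi\in X_h$ such that $|(E_zv,\xi)|\ge c\sqrt h$.
\end{lem}
\begin{proof}
Let $\xi\in X_h$ be a unit vector and write $z=1+i\tau$. Plancherel's theorem and (W3), applied to $e^{-T_1A}\xi$, give $\int_\R|E_z^*\xi|^2\ud\tau\ge2c_0>0$. To control the large values of $\tau$ we use
\begin{equation*}
\bar zE_z^*\xi=f_\xi(0)-E_z^*A\xi .
\end{equation*}
By (W2), $\int_\R|E_z^*A\xi|^2\ud\tau\le Ch^{-2}$ and
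\begin{equation*}
|f_\xi(0)|^2\le\int_0^1\big(|f_\xi|^2+2|f_\xi|\,|f_{A\xi}|\big)\ud s\le Ch^{-1}.
\end{equation*}
Hence the integral of $|E_z^*\xi|^2$ over $|\tau|>L/h$ is at most $C(L^{-1}+L^{-2})$. We fix $L$ so that this is less than $c_0$.

Let $n:=\dim X_h$. Summing over an orthonormal basis of $X_h$, we find $\tau$ with $|\tau|\le L/h$ such that the squares of the singular values of $E_z^*|_{X_h}$ add up to at least $2c_1nh$, where $c_1=c_0/(4L)$. Those that are smaller than $c_1h$ contribute at most $c_1nh$, and each of the others is at most $C$. So at least $cnh$ singular values are greater than or equal to $\sqrt{c_1h}$. We let $\cV$ be spanned by the corresponding singular vectors in $L^2(\Gamma)$.
\end{proof}

\subsection{A conserved quantity}
Set $Q:=2\om P+PRP$. Then $A_V=A-Q\La$ and, by \eqref{rho}, $0\le Q\le(2\om+1)P$.

\begin{lem}\label{shift}
Let $\re z=1$ and $v\in L^2(\Gamma)$. Set
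\begin{equation*}
x:=E_zv,\qquad x':=x+(z-1)(1-A_U)^{-1}x .
\end{equation*}
There is $v'\in L^2(\Gamma)$, depending linearly on $v$, such that $x'=E_1v'$ and
\begin{equation}\label{identity}
(v',w)+\big((1+\bar\zeta)Px'+Qx',E_\zeta w\big)=(v,w)+\big((z+\bar\zeta)Px+Qx,E_\zeta w\big)
\end{equation}
whenever $\re\zeta=1$ and $w\in L^2(\Gamma)$. In particular,
\begin{equation}\label{q}
q:=|v|^2+((2P+Q)x,x)=|v'|^2+((2P+Q)x',x').
\end{equation}
\end{lem}
\begin{proof}
Let $\eta:=(1-A_V)^{-1}Px\in\Do(A)$ and $v':=v-(z-1)B^*\eta$. By \eqref{conj},
\begin{equation*}
x'=x+(z-1)\La\eta,\qquad(1-\wA)\La\eta=x-BB^*\eta .
\end{equation*}
As $(1-\wA)x=(1-z)x+Bv$, we get $(1-\wA)x'=Bv'$, that is, $x'=E_1v'$.

From $Px=(1-A_V)\eta$ and $Px'=(z-A_V)\eta$ we obtain
\begin{align*}
(1+\bar\zeta)Px'+Qx'-(z+\bar\zeta)Px-Qx&=(z-1)(\bar\zeta+A_V+Q\La)\eta\\
&=(z-1)(\bar\zeta+A)\eta .
\end{align*}
The scalar product of this vector with $E_\zeta w$ is $(z-1)(B^*\eta,w)=(v-v',w)$. This proves \eqref{identity}. Now choose $(\zeta,w)=(z,v)$, and then $(\zeta,w)=(1,v')$. The two real quantities in \eqref{q} turn out to be complex conjugates, so they are equal.
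\end{proof}

\subsection{Cheap states}
Let $\Pi_N$ be the spectral projection of $(1-\Delta_\Gamma)^{1/2}$ associated with $[1,N]$. By Weyl's law its rank is at most $CN^{d-1}$.

\begin{lem}\label{cheap}
Fix $\eps>0$. If $N\ge e^{\eps\om}$ and $\Pi_Nw=0$, then
\begin{equation*}
\|P^{1/2}E_1w\|\le CN^{-1/4}|w| .
\end{equation*}
\end{lem}
\begin{proof}
Let $\delta:=N^{-1/2}$ and $\psi(s):=e^s\chi(s/\delta)$, where $\chi$ is a fixed smooth function equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. For $\xi\in H$,
\begin{equation*}
E_1^*\xi=B^*\xi_\delta-\int_0^\delta\psi f_\xi\ud s,\qquad\text{where}\quad\xi_\delta:=\int_\R\psi(s)e^{sA}\xi\ud s .
\end{equation*}
Since $e_{\om,T}\ge1/2$ on $(0,\delta)$, the integral over $(0,\delta)$ has norm at most $C\sqrt\delta\,\|\La^{1/2}\xi\|$. Integrating by parts, $\|A^{m+1}\xi_\delta\|\le\|\psi^{(m+1)}\|_{L^1}\|\xi\|\le C_m\delta^{-m}\|\xi\|$. So (W1) and \eqref{norms} yield
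\begin{equation*}
|(w,B^*\xi_\delta)|\le C_m(N\delta)^{-m}|w|\,\|\xi\|\le C_mN^{-m/2}e^{\om T_1}|w|\,\|\La^{1/2}\xi\| .
\end{equation*}
Choosing $m$ with $(m/2-1/4)\eps\ge T_1$, we obtain $|(E_1w,\xi)|\le CN^{-1/4}|w|\,\|\La^{1/2}\xi\|$ for all $\xi$. This is the claimed estimate.
\end{proof}

\subsection{Proof of Theorem \ref{thmpeak}}
The upper bound follows from Proposition \ref{compare}. The last assertion follows from the inequalities, since $T_*\le\diam\Om=\ell(\Om)$ for a strictly convex domain. It remains to prove the lower bound.

Fix $0<\eps<\ell<\ell(\Om)$. Set $\lambda:=e^{\eps\om}$ and $h:=\lambda^{-2}$, and take $z$ and $\cV$ from Lemma \ref{many}. Because $d\ge2$,
\begin{equation*}
\dim\cV\ge c\lambda^{2(d-1)}>C\lambda^{d-1}\ge\operatorname{rank}\Pi_\lambda .
\end{equation*}
Hence there is a unit vector $v\in\cV$ such that, with the notations of Lemma \ref{shift}, $\Pi_\lambda v'=0$.

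\emph{The number $q$ is large.} By Lemma \ref{packets} and (W2), every unit vector $\xi\in X_h$ satisfies $(\La\xi,\xi)\le C_mh^m+Ce^{-2\om\ell}$. For a sufficiently large fixed $m$ this is at most $Ce^{-2\om\ell}$. Since $|(x,\xi)|\le\|P^{1/2}x\|\,\|\La^{1/2}\xi\|$, Lemma \ref{many} gives
\begin{equation}\label{qlarge}
\sqrt q\ge\|P^{1/2}x\|\ge c\lambda^{-1}e^{\om\ell}.
\end{equation}
In particular $q\to\infty$.

\emph{The boundary value $v'$ is large.} By \eqref{q} and Lemma \ref{cheap} with $N=\lambda$,
\begin{equation*}
q\le\big(1+C\om\lambda^{-1/2}\big)|v'|^2\le2|v'|^2 .
\end{equation*}

\emph{The state $x'$ is large.} We must rule out that $v'$ lives at extremely high frequencies. Let $N:=\lambda^{12}$, and apply \eqref{identity} with $\zeta=1$ and $w=v'-\Pi_Nv'$. Both $\|P^{1/2}x\|$ and $\|P^{1/2}x'\|$ are at most $\sqrt q$. By Lemma \ref{cheap},
\begin{equation*}
|w|^2\le|w|+C(|z|+\om)\sqrt q\,\|P^{1/2}E_1w\|\le\big(1+C\lambda^{-1}\sqrt q\big)|w| .
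\end{equation*}
Thus $|w|^2\le q/4$, and $g:=\Pi_Nv'$ satisfies $|g|^2\ge q/4$. By (W1) and the open mapping theorem, $g=B^*\xi$ for some $\xi\in\Do(A)$ with $\|(1+A)\xi\|\le CN^{1/2}|g|$. Then
\begin{equation*}
|g|^2=(v',B^*\xi)=(x',(1+A)\xi)\le C\lambda^6|g|\,\|x'\| .
\end{equation*}
With \eqref{qlarge}, this gives $\|x'\|\ge c\lambda^{-7}e^{\om\ell}$.

On the other hand, $\|x\|\le C$ and $\|(1-A_U)^{-1}\|\le M_\om$, so the definition of $x'$ shows that $\|x'\|\le C\lambda^2M_\om$. Therefore $M_\om\ge ce^{\om(\ell-9\eps)}$. We conclude by letting $\eps\to0$ and $\ell\to\ell(\Om)$.\qed

\medskip
The conclusion is false in dimension one.

\begin{ex}
Let $\Om=(-1,1)$, so that $T_*=2$, and fix $T\in(2,\infty]$. We claim that
\begin{equation*}
M_\om\le C\sqrt\om .
\end{equation*}
The even and odd states can be treated separately. In each class the outputs take their values in a fixed line, and $\xi\mapsto f_\xi|_{(0,2)}$ is a multiple of an isometry onto a subspace $X$ of $L^2(0,2)$. For even states the outputs are $2$-antiperiodic and $X=L^2(0,2)$. For odd states they are $2$-periodic and $X$ consists of the functions with mean zero.

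By \eqref{Uinf}, $U_\infty(t)=e^{tA}\La^{(t)}P_\infty$, where $\La^{(t)}$ is defined like $\La_\infty$ with the integral taken over $(t,\infty)$. The operators $\La_\infty$ and $\La^{(t)}$ correspond, up to a common factor, to the compressions to $X$ of the multiplications by
\begin{equation*}
W(s):=\frac{e^{-2\om s}}{1-e^{-4\om}}
\end{equation*}
and by a function $W_t$ with $0\le W_t\le W$. The inverse of the first compression is $g\mapsto(g-a)/W$. Here $a=0$ in the even case, while in the odd case $a=\int gW^{-1}/\int W^{-1}$ and $|a|\le C\sqrt\om\,\|g\|_{L^2}$. Hence $\|U_\infty(t)\|\le C\sqrt\om$ for all $t\ge0$.

For finite $T$, set $J:=\La_\infty P_T$ and $Z(t):=JU_T(t)J^{-1}=\La_\infty V_T(t)P_\infty$. We have $\|J-I\|\le\varrho_\om$, and \eqref{duhamel} becomes
\begin{equation*}
Z(t)=U_\infty(t)-\int_0^tU_\infty(t-s)\,JR_TP_\infty\,Z(s)\ud s,\qquad\|JR_TP_\infty\|\le2\varrho_\om .
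\end{equation*}
Gronwall's lemma and \eqref{rho} give $\|U_T(t)\|\le C\sqrt\om$ on $[0,3]$. For $t\ge3$, Proposition \ref{compare} gives $\|U_T(t)\|\le C$.
\end{ex}

\section{On the whole transient in a ball}\label{Ball}
From now on $\Om$ is the unit ball of $\R^d$ with $d\ge2$. Thus $T_*=2$.

\begin{thm}\label{thmball}
For every fixed $T\in(2,\infty]$ and $t>0$,
\begin{equation*}
\lim_{\om\to\infty}\frac1\om\log\|U_T(t)\|=
\begin{cases}
2-t&\text{if }0<t\le2,\\
4-2t&\text{if }t\ge2 .
\end{cases}
\end{equation*}
\end{thm}

The upper bound is contained in Proposition \ref{compare}. By \eqref{rho} and the same proposition, with $T_1$ close to $2$, the difference $U_T(t)-U_\infty(t)$ has a strictly smaller exponent than the one claimed. So it is enough to prove the lower bound for $T=\infty$. We write $U$, $\La$, $P$ for $U_\infty$, $\La_\infty$, $P_\infty$.

\subsection{Separation of variables}\label{sep}
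Let $Y$ be a spherical harmonic of degree $l\ge1$ with $|Y|=1$, and set $\nu:=l+d/2-1\ge1$. The states whose angular part is $Y$ form a closed subspace $H_Y$, which reduces $A$ and $\La$. Let $j_1<j_2<\cdots$ be the positive zeros of the Bessel function $J_\nu$, and let $Z_\nu:=\{\pm j_k:k\ge1\}$. The normalized Dirichlet eigenfunction proportional to $r^{1-d/2}J_\nu(j_kr)Y$ has the normal derivative $\pm\sqrt2\,j_kY$. Consequently $H_Y$ has an orthonormal basis $(e_\mu)_{\mu\in Z_\nu}$ such that
\begin{equation*}
Ae_\mu=i\mu e_\mu,\qquad B^*e_\mu=Y .
\end{equation*}
We identify the output of $\sum c_\mu e_\mu$ with the scalar function $\sum c_\mu e^{i\mu s}$.

The facts on Bessel functions used below can be found in \cite{Watson}. We have $j_1>\nu$, and $\sqrt x\,J_\nu(x)$ solves $y''+\kappa^2y=0$ on $[\nu,\infty)$, where
\begin{equation*}
\kappa(x):=\Big(1-\frac{\nu^2-1/4}{x^2}\Big)^{1/2}.
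\end{equation*}
By Sturm's theorem, each interval $[x,x+\pi/\kappa(x)]$ with $x\ge\nu$ contains a zero, and
\begin{equation}\label{gaps}
\pi<\frac{\pi}{\kappa(j_{k+1})}\le j_{k+1}-j_k\le\frac{\pi}{\kappa(j_k)} .
\end{equation}
We will also use the even entire functions $\cJ(z):=z^{-\nu}J_\nu(z)$ and
\begin{equation}\label{G}
G(z):=\frac{\cJ(iz)}{\cJ(0)}=\prod_{k\ge1}\Big(1+\frac{z^2}{j_k^2}\Big)=1+\frac{z^2}{4(\nu+1)}+\cdots,\qquad|G(z)|\le e^{|z|}.
\end{equation}

\subsection{Before the control time}
\begin{prop}\label{before}
Fix $0<t<2$. Then $\|U(t)\|\ge c\,\om^{-10}e^{\om(2-t)}$.
\end{prop}
\begin{proof}
We choose the degree so that $\om^9\le\nu\le\om^9+1$.

\emph{A formula for $U(t)$.} We use the classical description of biorthogonal families by Blaschke products (see \cite{AI}). It amounts to the inversion of a Cauchy matrix, as in \cite{GHMXZ}. The function
\begin{equation*}
\Theta(p):=\frac{G(p-\om)}{G(p+\om)}=\prod_{k\ge1}\frac{(p-\om)^2+j_k^2}{(p+\om)^2+j_k^2}
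\end{equation*}
is the Blaschke product of the right half-plane with the zeros $p_\mu:=\om+i\mu$, $\mu\in Z_\nu$. Let $\mathcal H^2$ be the Hardy space of this half-plane.

For $a\in Z_\nu$ set $g(s):=e^{-\om s}f_{Pe_a}(s)$. Its Laplace transform $\widehat g$ lies in the closed span of the functions $1/(p+\bar p_\mu)$, so it is orthogonal to $\Theta\mathcal H^2$. Moreover $\widehat g(p_\mu)=(\La Pe_a,e_\mu)=(e_a,e_\mu)$. These two properties determine an element of $\mathcal H^2$, whence
\begin{equation*}
\widehat g(p)=\frac{\Theta(p)}{\Theta'(p_a)(p-p_a)} .
\end{equation*}
By \eqref{Uinf} and Plancherel's theorem, for $b\in Z_\nu$,
\begin{equation}\label{entry}
\begin{aligned}
(U(t)e_a,e_b)&=e^{-\om t}\int_0^\infty g(t+s)e^{-p_bs}\ud s\\
&=\frac{e^{-\om t}}{2\pi\Theta'(p_a)}\int_\R\frac{e^{i\tau t}\,\Theta(i\tau)}{(i\tau-p_a)(p_b-i\tau)}\ud\tau .
\end{aligned}
\end{equation}

\emph{The choice of $a$.} Take $a\in Z_\nu$ with $a=\om\nu+O(1)$. Beyond $a/2$ the gaps are at most $\pi/\kappa_1$, where $\kappa_1:=\kappa(a/2)=1-O(\om^{-2})$. Keeping only $\lfloor\om^2\rfloor$ zeros on each side of $a$, we find
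\begin{equation}\label{deriv}
\begin{aligned}
|\Theta'(p_a)|&=\frac1{2\om}\prod_{\mu\ne a}\Big(1+\frac{4\om^2}{(a-\mu)^2}\Big)^{-1/2}\\
&\le\frac1{2\om}\prod_{1\le n\le\om^2}\Big(1+\frac{4\kappa_1^2\om^2}{\pi^2n^2}\Big)^{-1}\le\frac{C}{\sinh(2\kappa_1\om)}\le Ce^{-2\om}.
\end{aligned}
\end{equation}

\emph{The choice of $b$.} The equation $2\kappa(x)=t+1/\om$ has a root $x_0$, and $x_0/\nu$ tends to $(1-t^2/4)^{-1/2}>1$. Within the distance $\om^4$ of $x_0$ we have $\kappa\ge c$ and $|\kappa'|\le C/\nu$. Take $b,b'\in Z_\nu$ with $b=x_0+O(1)$ and $b'=b+\om+O(1)$. On the imaginary axis $|\Theta|=1$ and
\begin{equation*}
\frac{\mathrm d}{\mathrm d\tau}\Theta(i\tau)=-iD(\tau)\Theta(i\tau),\qquad D(\tau):=\sum_{\mu\in Z_\nu}\frac{2\om}{\om^2+(\tau-\mu)^2}.
\end{equation*}
Let $|\tau-b|\le\om^2$. Enumerate $Z_\nu$ increasingly as $(\mu_n)_{n\in\mathbb Z}$ with $\mu_0=b$. By \eqref{gaps},
\begin{equation*}
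\mu_n=b+\frac{n\pi}{\kappa(b)}+O\Big(\frac{n^2}{\nu}\Big),\qquad|n|\le\om^3 .
\end{equation*}
We replace every $\mu_n$ by $b+n\pi/\kappa(b)$ in $D(\tau)$. Each term is $C\om^{-2}$-Lipschitz in $\mu$, so the error coming from $|n|\le\om^3$ is $O(\om^7/\nu)=O(\om^{-2})$. The terms with $|n|>\om^3$ contribute $O(\om^{-2})$ to either sum. By Poisson's summation formula, the new sum is $2\kappa(b)+O(e^{-2\kappa(b)\om})$. Hence
\begin{equation*}
D(\tau)=t+\om^{-1}+O(\om^{-2}).
\end{equation*}
Writing $\tau=b+\om s$, we deduce that for each $s\in\R$,
\begin{equation*}
k_\om(s):=\frac{e^{i\tau t}\,\Theta(i\tau)}{e^{ibt}\,\Theta(ib)}\longrightarrow e^{-is}\qquad\text{as }\om\to\infty .
\end{equation*}

\emph{Conclusion.} Set $L:=(a-b)/\om$ and $\beta:=(b'-b)/\om$, so that $L\sim\nu$ and $\beta\to1$. Formula \eqref{entry} gives
\begin{equation*}
|(U(t)e_a,e_b-e_{b'})|=\frac{e^{-\om t}\,|I_\om|}{2\pi\,|\Theta'(p_a)|\,|ib-p_a|},
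\end{equation*}
where
\begin{equation*}
I_\om:=\int_\R k_\om(s)\,\frac{1+iL}{1+i(L-s)}\Big(\frac1{1-is}-\frac1{1+i\beta-is}\Big)\ud s .
\end{equation*}
The last factor is $O((1+s^2)^{-1})$. The region $|s-L|\le L/2$ therefore contributes $O(L^{-1}\log L)$. Outside it, the middle factor is bounded by $2$ in modulus and tends pointwise to $1$. By dominated convergence,
\begin{equation*}
I_\om\longrightarrow\int_\R e^{-is}\Big(\frac1{1-is}-\frac1{1+i-is}\Big)\ud s=2\pi\big(e^{-1}-e^{-1-i}\big)\ne0 .
\end{equation*}
The result follows from \eqref{deriv} and $|ib-p_a|\le C\om^{10}$.
\end{proof}

\begin{rk}
The initial state in this proof is a single eigenmode. The choices of $a$ and $b$ have a geometric meaning, since $2\kappa(\mu)$ is essentially the length of the chords followed by the mode $e_\mu$. While the feedback damps a mode that travels along diameters, it strongly excites modes that travel along chords of length slightly greater than $t$.
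\end{rk}

\subsection{After the control time}
We now fix $l=1$. We need waves that stay away from the boundary for almost the whole control time, and yet are seen at a prescribed later time.

\begin{lem}\label{wake}
Let $s_0>1$ and $\eps>0$ be such that the distance from $s_0$ to the odd integers exceeds $\eps$. There is $\xi\in H_Y$ whose output is continuous, vanishes on $[-1+\eps,1-\eps]$, and does not vanish identically on any neighborhood of $s_0$.
\end{lem}
\begin{proof}
We have $2J_\nu=H_\nu^{(1)}+H_\nu^{(2)}$, where the Hankel functions satisfy
\begin{equation}\label{hankel}
H_\nu^{(1),(2)}(z)=\Big(\frac2{\pi z}\Big)^{1/2}e^{\pm i(z-\nu\pi/2-\pi/4)}\big(1+O(|z|^{-1})\big)
\end{equation}
as $z\to\infty$ with $\re z\ge0$. In particular $j_k=k\pi+O(1)$, $|\cJ(z)|\le Ce^{|\im z|}$, and $|\cJ'(\mu)|\ge c|\mu|^{-\nu-1/2}$ on $Z_\nu$. Also $|\cJ(z)|\ge c|z|^{-\nu-1/2}e^{|\im z|}$ on a sequence of circles centered at $0$ whose radii tend to infinity.

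Fix an integer $m\ge\nu+2$ and set
\begin{equation*}
\psi(z):=\Big(\frac{\sin(\eps z/m)}{z}\Big)^m,\qquad c_\mu:=\frac{\psi(\mu)}{\cJ'(\mu)},\qquad\xi:=\sum_{\mu\in Z_\nu}c_\mu e_\mu .
\end{equation*}
The family $(c_\mu)$ is summable, so $f_\xi$ is continuous. The number $f_\xi(s)$ is the sum of the residues of $\psi(z)e^{isz}/\cJ(z)$. For $|s|\le1-\eps$ this function is $O(|z|^{-3/2})$ on the circles, and therefore $f_\xi(s)=0$.

Suppose that $f_\xi$ also vanishes on $(s_0-r,s_0+r)$, where $0<r<1$. Consider the entire function
\begin{equation*}
\beta(z):=\cJ(z)\sum_{\mu\in Z_\nu}\frac{c_\mu e^{i\mu s_0}}{z-\mu},
\end{equation*}
which satisfies $\beta(\mu)=\psi(\mu)e^{i\mu s_0}$ on $Z_\nu$ and is bounded in the strip $|\im z|\le1$. For $\im z<0$ the sum equals $i\int_0^\infty f_\xi(s_0+s)e^{-izs}\ud s$. For $\im z>0$ it equals $-i\int_{-\infty}^0f_\xi(s_0+s)e^{-izs}\ud s$. It follows that $|\beta(z)|\le Ce^{(1-r)|\im z|}$.

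Choose the integer $n\ge1$ such that $|s_0-2n|+\eps<1$, and define for $\re z>0$
\begin{equation*}
W(z):=e^{-inz}\Big(\beta(z)H_\nu^{(1)}(z)^n-\psi(z)e^{is_0z}\big(-H_\nu^{(2)}(z)\big)^n\Big).
\end{equation*}
This function vanishes at every $j_k$. By \eqref{hankel}, $|W(z)|\le Ce^{\theta|\im z|}$ for $\re z\ge1$, with $\theta:=\max\{1-r,|s_0-2n|+\eps\}<1$. If $W$ were not identically zero, Carleman's formula \cite[\S3.7]{Titchmarsh} in this half-plane would give
\begin{equation*}
\sum_{j_k\le X}\frac1{j_k}\le\frac\theta\pi\log X+O(1)\qquad\text{as }X\to\infty,
\end{equation*}
contradicting $j_k=k\pi+O(1)$. Thus $W\equiv0$.

The meromorphic function $\gamma(z):=\beta(z)e^{-is_0z}/\psi(z)$ therefore coincides on the positive axis with $(-H_\nu^{(2)}/H_\nu^{(1)})^n$. There the two Hankel functions are conjugate and nonzero, so $\gamma(z)\overline{\gamma(\bar z)}\equiv1$. The zeros of $\psi$ are real, and this identity excludes real poles. Hence $\gamma$ is entire, and the identity shows that it has no zeros. As a quotient of entire functions of order at most one, it has order at most one. By Hadamard's theorem $\gamma(z)=e^{a_0+a_1z}$.

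So the argument of $H_\nu^{(1)}(x)$ is an affine function of $x>0$, and the zeros of $J_\nu=\re H_\nu^{(1)}$ are equally spaced. This is impossible, because by \eqref{gaps} the gaps are larger than $\pi$ and tend to $\pi$.
\end{proof}

The next proposition completes the proof of Theorem \ref{thmball}.

\begin{prop}\label{after}
Fix $t\ge2$. For every small $\eps>0$, $\|U(t)\|\ge c\,e^{\om(4-2t-13\eps)}$.
\end{prop}
\begin{proof}
For small $\eps$, Lemma \ref{wake} applies with $s_0:=t-1+3\eps/2$. The state $\eta:=e^{(\eps-1)A}\xi$ does not depend on $\om$. Its output vanishes on $(0,2-2\eps)$, but not identically on $(t,t+\eps)$. Hence
\begin{equation*}
(\La\eta,\eta)\le Ce^{-(4-4\eps)\om},\qquad(\La e^{tA}\eta,e^{tA}\eta)\ge ce^{-2\eps\om}.
\end{equation*}
Let $\Pi_-$ and $\Pi_+$ be the spectral projections of $\La$ associated with $[0,e^{-(4-8\eps)\om}]$ and $[e^{-4\eps\om},\infty)$. Since $\|\La\|\le C$, the two inequalities give respectively
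\begin{equation*}
\|\eta-\Pi_-\eta\|\le Ce^{-2\eps\om},\qquad\|\Pi_+e^{tA}\eta\|\ge ce^{-\eps\om}.
\end{equation*}
Thus $\|\Pi_+e^{tA}\Pi_-\|\ge ce^{-\eps\om}$. But \eqref{Uinf} shows that
\begin{equation*}
\|\Pi_+e^{tA}\Pi_-\|=e^{2\om t}\|(\Pi_+P)\,U(t)\,(\La\Pi_-)\|\le e^{\om(2t-4+12\eps)}\|U(t)\| .\qedhere
\end{equation*}
\end{proof}

\section{On other feedback laws}\label{Other}
We remain in the unit ball, with $d\ge2$. By a \emph{closed-loop semigroup} we mean a strongly continuous semigroup $S(t)$ on $H$ whose generator $\cA$ satisfies
\begin{equation*}
\cA x-\wA x\in BL^2(\Gamma)\qquad\text{for all }x\in\Do(\cA).
\end{equation*}
The corresponding feedback may be nonlocal and unbounded. The groups $U_T$ are of this type, and they commute with the action of the orthogonal group $O(d)$ on $H$.

\begin{thm}\label{thmother}
There is a number $\om_0$, depending only on $d$, with the following property. Let $\om\ge\om_0$, and let $S(t)$ be a closed-loop semigroup that commutes with $O(d)$. If its generator has no eigenvalue in the disc $|z|<\om$, then
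\begin{equation*}
\sup_{t\ge0}\|S(t)\|\ge e^{\om/300}.
\end{equation*}
This applies in particular if $e^{\om t}\|S(t)\|$ is bounded on $[0,\infty)$, however large the bound.
\end{thm}
\begin{proof}
We may assume that $M:=\sup_{t\ge0}\|S(t)\|$ is finite. Then $K:=(1-\cA)^{-1}$ has norm at most $M$. We use the notations of paragraph \ref{sep}, with $|\nu-\om/16|\le1$. The spaces of spherical harmonics are irreducible and pairwise inequivalent under $O(d)$. By Schur's orthogonality relations, the projection onto $H_Y$ is a weighted integral of the action of $O(d)$. It therefore commutes with $K$.

For $z\notin iZ_\nu$, the state $x_z:=\sum_\mu e_\mu/(z-i\mu)$ solves $(z-\wA)x_z=BY$. The state $x':=x_z+(z-1)Kx_z$ belongs to $H_Y$, and as in Lemma \ref{shift} it satisfies $(1-\wA)x'=Bv'$ for some $v'$. Pairing with $e_\mu$, we see that $(1-i\mu)(x',e_\mu)=(v',Y)$ does not depend on $\mu$. Hence there is a scalar $g(z)$ such that
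\begin{equation}\label{gdef}
x_z+(z-1)Kx_z=g(z)x_1 .
\end{equation}
The function $g$ is meromorphic, with at most simple poles on $iZ_\nu$, and $g(1)=1$. If $g(z)=0$ with $z\notin iZ_\nu$, then \eqref{gdef} gives $\cA x_z=zx_z$. If the residue of $g$ at $i\mu$ vanishes, then $\cA e_\mu=i\mu e_\mu$. By our assumption, $gG$ is thus holomorphic and has no zeros in $|z|<\om$.

We have $\|x_1\|\ge c/\om$, since $j_1\le2\nu+4$. If $z$ is at distance at least $1$ from $iZ_\nu$, then $\|x_z\|\le C$ by \eqref{gaps}. For such $z$ with $|z|<\om$, \eqref{gdef} yields
\begin{equation*}
|g(z)|\le C\om^2M=:e^L .
\end{equation*}
This holds on the disc $|z|\le r_1:=\nu-1$, and on some circle $|z|=r_2$ with $\om-4\le r_2\le\om-1$.

In the disc $|z|\le r_1$, the function $L-\log|g|$ is harmonic and nonnegative, and its value at $1$ is $L$. Harnack's inequality gives
\begin{equation*}
L_0:=L-\log|g(0)|\le\frac{r_1+1}{r_1-1}\,L .
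\end{equation*}
Recall Carath\'eodory's inequality: if $\varphi$ is holomorphic and $\re\varphi\le\re\varphi(0)+b$ on $|z|\le r$, then the coefficient of $z^2$ in $\varphi$ has modulus at most $2b/r^2$. We apply it to $\log g$ with the radius $r_1$, and to $\log(gG)$ with the radius $r_2$. If $a_2$ is the coefficient of $z^2$ in $\log g$, we obtain from \eqref{G}
\begin{equation*}
|a_2|\le\frac{2L_0}{r_1^2},\qquad\Big|a_2+\frac1{4(\nu+1)}\Big|\le\frac{2(L_0+r_2)}{r_2^2}.
\end{equation*}
Consequently
\begin{equation*}
\frac1{4(\nu+1)}-\frac2{r_2}\le2L_0\Big(\frac1{r_1^2}+\frac1{r_2^2}\Big).
\end{equation*}
As $\om\to\infty$, the left side is $(2+o(1))/\om$ and the right side is $(514+o(1))L_0/\om^2$, uniformly with respect to $S$. Hence $\log(C\om^2M)\ge(1-o(1))\om/257$, which proves the theorem.
\end{proof}

\begin{rk}
Komornik's feedback has a peak of order $e^{2\om+o(\om)}$ in the unit ball. Among the invariant feedbacks with the decay rate $\om$, the logarithm of the smallest possible peak is therefore of exact order $\om$. We have not determined the best constant, which lies between $1/300$ and $2$.
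\end{rk}

\end{document}
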